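# Exact worst-case risk of shallow neural networks via an upper bound theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network with large weights fits more noise than its number of parameters suggests: its likelihood ratio statistic can grow like $\log n$. The constant in this growth determines how heavily a hidden unit must be penalized. It depends on the inputs, and existing results give only its order. In this work, we compute its maximum over all designs. For $H$ hidden units, $d$ inputs, unit Gaussian noise and polynomially bounded weights, the worst-case likelihood ratio statistic and $n$ times the worst-case minimax risk both equal $(2\tau+o(1))\log n$. Here $\tau=\lfloor dH/2\rfloor$ for tanh, logistic, softplus and GELU networks. For ReLU networks, $\tau=dH/2$ when $d$ is even and $\tau=(d-1)H/2+\lfloor H/3\rfloor$ when $d$ is odd. We deduce that BIC selects the width of such tanh networks consistently under every input density on the cube.

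## 1 Introduction

Choosing the size of a model requires knowing how much noise it can fit. In a regular model, each parameter contributes one unit on average to the likelihood ratio statistic and $1/n$ to the risk. Neural networks do not obey this rule. A few steep hidden units can isolate individual observations, and training is free to choose the observations with the largest noise.

One line of work removes this effect by confining the weights to a fixed compact set. Under further regularity conditions, Rynkiewicz (2006, 2010) shows that the likelihood ratio statistic is then tight and that the Bayesian information criterion (BIC) is consistent. Ho and Dinh (2021) recover the width with a Lasso-type penalty under a fixed weight bound.

A second line of work allows large weights. Fukumizu (2003) proves that the statistic then diverges, and that it is at least of order $\log n$ when two units are redundant. Hagiwara (2002) and Hagiwara and Fukumizu (2008) study the resulting overfitting and its relation to the size of the weights. For one input, Shen, Han and Han (2022) determine when the minimax risk of free-knot splines carries a factor $\log n$. General upper bounds come from counting. For example, the outputs of a ReLU network on $n$ points lie in $O(n^{dH})$ subspaces of bounded dimension, which bounds the statistic by about $2dH\log n$.

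These results leave the constant undetermined. The gap matters because BIC charges $(d+2)\log n$ per unit, which is less than the counting bound when $d>2$.

We determine the exact worst-case constant, with no assumption on how the inputs are arranged in the cube. It is the same for the likelihood ratio statistic (Theorem 5.2) and for the minimax risk (Theorem 5.3), and it is at most half of the counting bound. For tanh networks, we also show that any penalty $\lambda\log n$ per unit with $\lambda>d$ is consistent under every input density, and that $d$ cannot be lowered (Theorem 5.5).

The factor one half is the one in the upper bound theorem for polytopes (McMullen, 1970). If a network stays close to a fixed target while one of its hyperplanes crosses a data point, then typically another hyperplane must cross that point too. We count such configurations by extending the induction of Aronov, Matoušek and Sharir (1994). We reduce the statistical problem to this count by random sampling in the style of Clarkson and Shor (1989).

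## 2 Mathematical framework

### 2.1 Generating model

For $x\in[-1,1]^d$, write $\bar x=(1,x)$. A network of width $H$ is
$$
f_\theta(x)=a_0+\sum_{j=1}^H a_j\,\phi(w_j\cdot\bar x),\qquad w_j\in\mathbb R^{d+1}.
$$
The parameter ranges over $\Theta=[-n^A,n^A]^P$, where $P=H(d+2)+1$. The numbers $d$, $H$ and $A\ge 2d+1$ are fixed.

**Assumption 2.1.** One of the following holds.

- **(S)** The function $\phi$ is smooth, each of its derivatives of positive order is bounded, and $|\phi(t)-\phi_0(t)|\le Ce^{-c|t|}$, where $\phi_0(t)=t^\nu\mathbf 1\{t>0\}$ and $\nu\in\{0,1\}$. Networks of each fixed width form a VC-subgraph class. We set $q=2$.
- **(R)** $\phi(t)=\phi_0(t)=\max(t,0)$. We set $\nu=1$ and $q=3$.

Case (S) includes the logistic, softplus, GELU and SiLU activations, whose VC property follows from Karpinski and Macintyre (1997). It includes tanh after an affine change of the output, which changes the weights by a constant factor and affects none of the proofs. ReLU networks are also VC-subgraph (Goldberg and Jerrum, 1995). Define
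$$
\tau=\tau(H)=H\lfloor d/2\rfloor+(d\bmod 2)\,\lfloor H/q\rfloor .
$$
In case (S), this equals $\lfloor dH/2\rfloor$.

A *design* is any sequence $x_1,\dots,x_n\in[-1,1]^d$. Let $F(\theta)=(f_\theta(x_i))_{i\le n}$. We observe $Y=v+\varepsilon$, where $v\in\mathbb R^n$ and $\varepsilon\sim N(0,I_n)$. With $\|\cdot\|$ the Euclidean norm, we study
$$
T_n(H)=\|Y-v\|^2-\min_{\theta\in\Theta}\|Y-F(\theta)\|^2,\qquad
\mathcal R_n=\sup_{\text{designs}}\ \inf_{\hat v}\ \sup_{v\in F(\Theta)}\frac1n\,\mathbb E\|\hat v-v\|^2 .
$$
Thus $T_n$ is twice the maximal log-likelihood ratio against the truth, and $\mathcal R_n$ is the worst-case minimax risk.

We write $L=\log n$. Constants $C,c>0$ depend only on $d,H,A,\phi$. Asymptotic bounds are uniform in the design and in $v$.

### 2.2 Covering and sampling

We use two classical results.

**Theorem 2.2** (van der Vaart and Wellner, 1996, Theorem 2.6.7). *Suppose that a VC-subgraph class of vectors $g\in\mathbb R^n$ satisfies $|g_i|\le E_i$ for all $i$. Then an $s$-separated subset has at most $(2+\|E\|/s)^C$ elements, where $C$ depends only on the VC dimension.*

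**Theorem 2.3** (Haussler and Welzl, 1987). *Draw $r\ge2$ independent points from a distribution. Given a set system of bounded VC dimension, with probability at least $1/2$ the sample meets every member of measure greater than $C\log r/r$.*

Since $\phi$ is Lipschitz, $F(\Theta)$ contains a $1/n$-net with at most $n^C$ points. A union bound over pairs of net points, together with $\|\varepsilon\|\le2\sqrt n$, shows that with probability tending to one,
$$
\langle\varepsilon,u-u'\rangle\le C\sqrt L\,\|u-u'\|+1\qquad\text{for all }u,u'\in F(\Theta)\cup\{v\}. \tag{2.1}
$$

## 3 An upper bound theorem for products of arrangements

Let $S_1,\dots,S_H$ be $d$-dimensional simplices. A *box* is a product of simplices $\Delta_j\subset S_j$.

**Definition 3.1.** A *test* consists of

- a set $J\subset\{1,\dots,H\}$;
- for each $j\in J$, disjoint sets $U_j^+,U_j^-\subset S_j$, each cut out by one strict affine inequality;
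- a code $\mathcal C\subset\{+,-\}^J$ in which any two distinct words differ in at least $q$ places.

A product set $\prod_j\Delta_j$, possibly a single point, *passes* the test if some $\sigma\in\mathcal C$ satisfies $\Delta_j\subset U_j^{\sigma_j}$ for all $j\in J$.

**Lemma 3.2.** *Given $r\ge2$ tests, any finite set of points that pass all of them can be covered by $Cr^\tau(\log r)^C$ boxes that pass all of them.*

When $H=q=2$ and every test asks two points to lie on the same side of a hyperplane, the count below is the sum of squared cell complexities bounded by Aronov, Matoušek and Sharir (1994). We follow their deletion argument.

*Proof.* Shrink each $U_j^\pm$ to a closed set that keeps the given points, in such a way that the system is *generic*. By this we mean that at every point of $S_j$, the bounding hyperplanes of $S_j$ and of the tests through that point have linearly independent normals.

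For the induction, we allow $S_j$ to be any polytope of dimension $d_j\le d$ with at most $d+1$ facets. Let $b=\sum_j\lfloor d_j/2\rfloor$, let $o$ be the number of odd $d_j$, and put $\tau_{\mathbf d}=\lfloor b+o/q\rfloor$. This equals $\tau$ when every $d_j=d$. If we lower $q$ of the dimensions by one, and $k$ of these were even, then $b+o/q$ changes by $-k+(2k-q)/q\le-1$. Hence $\tau_{\mathbf d}$ drops by at least one.

Choosing a codeword for each test defines a product $\prod_j C_j$, which we call a *cell* if it is nonempty. Each $C_j$ is then a simple $d_j$-polytope. With respect to a generic linear function, each vertex has at least $\lceil d_j/2\rceil$ edges going up or at least that many going down. It is therefore the lowest or highest point of a face of codimension at most $\lfloor d_j/2\rfloor$ (Seidel, 1995). Consequently, the number of all faces of $C_j$, and the size of its barycentric subdivision, are at most $C$ times the number of such faces.

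A *marked cell* is a cell together with one such face in each factor. Let $M_{\mathbf d}(r)$ be the largest possible number of marked cells. It suffices to prove $M_{\mathbf d}(r)\le Cr^{\tau_{\mathbf d}}(\log r)^C$, which we do by induction on $\sum_jd_j$.

The faces of a marked cell are defined by hyperplanes from at most $b$ tests. Deleting any other test gives a marked cell of the remaining system, which we call its *parent*.

Fix the deleted test. A parent has at most $2^H$ children, one for each codeword. If it has two children, then for at least $q$ indices $j$ its face meets both $U_j^+$ and $U_j^-$, and so meets the hyperplane bounding $U_j^+$. Replace $q$ of these $S_j$ by their sections with those hyperplanes. The parent becomes a cell, with one face in each factor, of a generic system of lower dimension. For a fixed choice of the $q$ indices, this correspondence is injective. Summing over the deleted test gives
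$$
(r-b)M_{\mathbf d}(r)\le rM_{\mathbf d}(r-1)+Cr\max_{\mathbf d'}M_{\mathbf d'}(r-1).
$$
Here $\mathbf d'$ ranges over the ways of lowering $q$ positive dimensions, and the last term is absent if there are none.

Put $m_r=M_{\mathbf d}(r)/[r(r-1)\cdots(r-b+1)]$. The induction hypothesis yields
$$
m_r\le m_{r-1}+Cr^{\tau_{\mathbf d}-b-1}(\log r)^C\qquad(r>b+2).
$$
Since $\tau_{\mathbf d}\ge b$, summation proves the claim. ∎

## 4 Local entropy of neural networks

Fix $\eta\in(0,1/4)$, and put $W=n^\eta$ and $\kappa=n^{\eta^2}$. Throughout this section, $n$ is large in terms of $\eta$, while $C$ does not depend on $\eta$. Let $\Omega_0\subset\Theta$ be a finite nonempty set such that
$$
\|F(\theta)-v\|\le L^2,\qquad \|F(\theta)-F(\theta')\|\ge L^{-4}\quad(\theta\ne\theta'). \tag{4.1}
$$
Our goal is to show that $|\Omega_0|\le n^{\tau+C\eta}$.

At the cost of a factor $CL^H$, we may assume that each coordinate of $\theta$ has constant sign ($-$, $0$ or $+$) on $\Omega_0$, and that $R_j\le\max(1,\|w_j\|_1)\le2R_j$ for fixed numbers $R_j$. Then $z_j(\theta)=w_j/\|w_j\|_1$ lies in a fixed facet $S_j$ of the unit $\ell_1$ ball, which is a $d$-simplex. If $w_j=0$, we let $z_j$ be any fixed point. Write $z=(z_1,\dots,z_H)$.

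We express the first bound in (4.1) through $n^2$ scalar *constraints* $\xi=(i,m)\in\{1,\dots,n\}^2$. Put
$$
\gamma_\xi=L^{-2}\sqrt{n/m},\qquad G_\xi(\theta)=\gamma_\xi\,(f_\theta(x_i)-v_i).
$$
We say that $\theta$ *violates* $\xi$ if $|G_\xi(\theta)|>1$. By (4.1), each $\theta\in\Omega_0$ violates at most $n$ constraints.

Let $K=H+3^{H+1}$. A constraint is *open* on $\Omega\subset\Omega_0$ if $\max_\Omega|G_\xi|>\kappa^{K+1}$. We will pass to smaller subsets until few constraints remain open.

### 4.1 Spread sets

Fix an integer $D>(A+1)/\eta^2$. A *form* is a polynomial in $\theta$ of degree at most $D$ whose nonconstant coefficients have Euclidean norm at most $n^{AD+1}$.

Let $\Pi(\theta)\in\mathbb R^N$ list the nonconstant monomials of degree at most $D$. Let $B(\Omega)$ be the $n^{-AD-1}$-neighborhood of the convex hull of $\Pi(\Omega)$. Its volume lies between two fixed powers of $n$. We can therefore choose $\delta>0$, independent of $n$, such that
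$$
\Phi(\Omega)=|\Omega|\,(\operatorname{vol}B(\Omega))^{-\delta}
$$
lies between $n^{-\eta}|\Omega|$ and $n^{\eta}|\Omega|$. Passing to a subset reduces $\Phi$ by no greater a factor than it reduces the cardinality.

We call $\Omega$ *spread* if no nonempty subset has a larger value of $\Phi$. This extremal device is a version of the two-ends reduction of Wolff (1995).

**Lemma 4.1.** *Let $\Omega$ be spread, let $p$ be a form, and let $u\ge1$. The fraction of $\Omega$ on which $|p|\le u$ is at most $(8Nu/\max_\Omega|p|)^\delta$.*

*Proof.* Let $\Omega'$ be this subset and let $M=\max_\Omega|p|$. We may assume that $\Omega'\neq\emptyset$ and $M\ge4u$. Regard $p$ as an affine function on $\mathbb R^N$. Then $B(\Omega')\subset B(\Omega)\cap\{|p|\le2u\}$, and the range of $p$ on $B(\Omega)$ has length at least $M/2$.

The convex body $B(\Omega)$ contains the cones from its two extreme points for $p$ over any level section. Hence the density of $p$ under the uniform law on $B(\Omega)$ is at most $2N/M$. It follows that $\operatorname{vol}B(\Omega')\le(8Nu/M)\operatorname{vol}B(\Omega)$. The inequality $\Phi(\Omega')\le\Phi(\Omega)$ gives the result. ∎

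### 4.2 From constraints to tests

Write $t_{ij}=w_j\cdot\bar x_i$. In case (S), unit $j$ is *frozen* at $i$ if the oscillation of $t_{ij}$ on $\Omega$ is at most $1/\kappa$, and *free* at $i$ if it is at least $\kappa$. In case (R), we declare every unit free and none frozen. A constraint $(i,m)$ is *ready* if every unit is frozen or free at $i$.

**Lemma 4.2.** *Let $\Omega$ be spread and let $\xi$ be ready. There is a test with the following properties.*

1. *If $\theta\in\Omega$ and $z(\theta)$ passes, then $|G_\xi(\theta)|\le\kappa^{K+1}$.*
2. *Apart from $o(|\Omega|)$ exceptions, $z(\theta)$ passes whenever $\theta\in\Omega$ does not violate $\xi$.*

*Proof.* Write $\xi=(i,m)$, $\gamma=\gamma_\xi$ and $t_j=t_{ij}$. For a free unit, put $p_j=\gamma a_jt_j^\nu/2$. Then $\gamma a_j\phi_0(t_j)=p_j+\operatorname{sign}(t_j)p_j$, with the convention $\operatorname{sign}(0)=-1$.

For each frozen unit, replace $\phi$ by its Taylor polynomial of degree $D-1$ about a value that $t_j$ takes on $\Omega$. By the choice of $D$, this changes $G_\xi$ by at most $1$. We obtain a form $p_0$ such that, on $\Omega$,
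$$
\Big|G_\xi-p_0-\sum_{j\text{ free}}\operatorname{sign}(t_j)p_j\Big|
\le1+\sum_{j\text{ free}}|\gamma a_j|\,|\phi(t_j)-\phi_0(t_j)|. \tag{4.2}
$$

*Small and large forms.* List the forms $\gamma a_j$ for free $j$, and all combinations of $p_0$ and the $p_j$ with coefficients in $\{-1,0,1\}$. There are at most $K$ of them. Hence there is $u\in\{1,\kappa,\dots,\kappa^K\}$ such that no listed form has its maximum modulus on $\Omega$ in $(u,\kappa u]$. Call a listed form *small* if this maximum is at most $u$, and *large* otherwise.

Call $\theta\in\Omega$ *typical* if

- it does not violate $\xi$;
- $|p(\theta)|>Lu$ for every large form $p$;
- in case (S), $|t_j(\theta)|>2L^2$ for every free $j$.

By Lemma 4.1, the last two conditions exclude only $o(|\Omega|)$ points.

*The test.* We first discard some free units. In case (S), discard $j$ if both $p_j$ and $\gamma a_j$ are small. In case (R), discard $j$ if $p_j$ is small. Then, among the remaining ReLU units, discard a maximal family of disjoint pairs $\{j,l\}$ for which $a_ja_l<0$ and one of $p_j\pm p_l$ is small. For ReLU we have $\operatorname{sign}(t_j)p_j=\operatorname{sign}(a_j)|p_j|$, so such a pair contributes at most $u$ to the sum on the left of (4.2).

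Let $J$ consist of the free units that remain, and set
$$
U_j^\pm=\{z\in S_j:\ \pm z\cdot\bar x_i>\mu_j\},
$$
where $\mu_j=L^2/R_j$ in case (S) and $\mu_j=0$ in case (R). A typical $\theta$ satisfies $z_j(\theta)\in U_j^{\sigma_j}$ for all $j\in J$, for a unique pattern $\sigma$. Let $\mathcal C$ be the set of these patterns. Property 2 is then immediate.

Put $p_\sigma=p_0+\sum_{j\in J}\sigma_jp_j$. In case (S), a free unit has $R_j>1$, so $z_j\in U_j^\pm$ implies $|t_j|>L^2$. Its term on the right of (4.2) is then $o(1)$. In both cases, it follows that
$$
|G_\xi(\theta)-p_\sigma(\theta)|\le Cu\qquad\text{for every }\theta\in\Omega\text{ with pattern }\sigma. \tag{4.3}
$$
If $\sigma\in\mathcal C$, some typical point has $|p_\sigma|\le1+Cu\le Lu$, so $p_\sigma$ is small. Then (4.3) gives $|G_\xi|\le(C+1)u\le\kappa^{K+1}$ at every point of $\Omega$ with pattern $\sigma$. This is property 1.

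*The distance of the code.* Suppose that two codewords differ only at $j$. Subtracting their forms shows that $p_j$ is small. In case (S), a typical point then has $|\gamma a_j|\le2|p_j|\le Lu$, so $\gamma a_j$ is small too. In either case $j$ would have been discarded, a contradiction.

In case (R), suppose that $\sigma,\sigma'\in\mathcal C$ differ exactly at $j$ and $l$. Then $\sigma_jp_j+\sigma_lp_l$ is small. At a typical point with pattern $\sigma$, it equals $\operatorname{sign}(a_j)|p_j|+\operatorname{sign}(a_l)|p_l|$, and both moduli exceed $u$. Thus $a_ja_l<0$, which contradicts the maximality of the discarded family. ∎

**Lemma 4.3.** *There is $\beta\ge2$, depending on $\eta$ but not on $n$, with the following property. Let $\Omega$ be spread. Let $\pi$ be a distribution on ready constraints such that each $\theta\in\Omega$ violates a set of $\pi$-measure at most $1/W$. Then there is $\Omega'\subset\Omega$ with $|\Omega'|\ge\beta^{-\tau-\eta}|\Omega|$ on which the open constraints have $\pi$-measure at most $1/\beta$.*

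*Proof.* Draw $r$ constraints from $\pi$, where $r$ is a large constant, and consider their tests. By Lemma 4.2 and Markov's inequality, with probability $1-o(1)$ at least half of $\Omega$ passes all $r$ tests.

Whether a box passes a test is determined by the positions of the $H(d+1)$ vertices of its factors relative to the bounding hyperplanes. On $m$ tests, there are at most $(Cm)^{Hd(d+1)}$ such patterns. The sets of tests failed by a box therefore form a system of bounded VC dimension. By Theorem 2.3, with probability at least $1/2$, every box that passes the sample fails a set of measure at most $1/\beta$, where $\beta=r/(C\log r)$.

Fix a sample with both properties. By Lemma 3.2, some box passes the sample and contains $z(\theta)$ for a fraction at least $1/(Cr^\tau(\log r)^C)$ of $\Omega$. For large $r$, this fraction is at least $\beta^{-\tau-\eta}$. Let $\Omega'$ be this part of $\Omega$. By property 1 of Lemma 4.2, a constraint whose test the box passes is not open on $\Omega'$. ∎

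### 4.3 The entropy bound

Call a unit *steep* if $\|w_j\|_1>L^3$.

**Theorem 4.4** (Local entropy). *For every design and every $v\in\mathbb R^n$, the set $\{F(\theta):\theta\in\Theta,\ \|F(\theta)-v\|\le L^2\}$ contains an $L^{-4}$-net with at most $n^{\tau(H)+o(1)}$ points. In case (S), if only networks with at most $k$ steep units are allowed, then $\tau(H)$ can be replaced by $\tau(k)$.*

*Proof.* It suffices to bound $|\Omega_0|$. Start from $\Omega=\Omega_0$ and work in rounds.

At the beginning of a round, give each open constraint $(i,m)$ the mass $W^{k_i}$, where $k_i$ is the number of units that are not frozen at $i$. Let $\Sigma$ be the total mass. Stop if $\Sigma\le nW^{H+2}$. Otherwise, put all open constraints in a pool and repeat the following steps.

1. Replace $\Omega$ by a subset that maximizes $\Phi$. This subset is spread.
2. Set aside the constraints in the pool that are not ready.
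3. If the pool has mass at most $\Sigma/W$, leave the loop. Otherwise, apply Lemma 4.3 with $\pi$ proportional to mass on the pool, replace $\Omega$ by $\Omega'$, and delete the constraints that are no longer open.

The lemma applies because each $\theta$ violates mass at most $nW^H$, while the pool has mass greater than $nW^{H+1}$. It is applied at most $1+\log W/\log\beta$ times.

To finish the round, choose $\theta^0,\dots,\theta^p\in\Omega$ spanning a simplex of maximal volume in the affine hull of $\Omega$. Every point of $\Omega$ has the form $\theta^0+\sum_ly_l(\theta^l-\theta^0)$ with $|y_l|\le1$. Divide the range of $y$ into cubes of side $1/(P\kappa^2)$ and keep the most populous one. This costs a factor $(C\kappa^2)^P$ and divides the oscillation of every linear function by at least $\kappa^2$.

Each constraint that was set aside has now gained a frozen unit, so its mass drops by a factor $W$. The next round therefore starts with mass at most $2\Sigma/W$. The initial mass is at most $n^2W^H$, so there are at most $1/\eta$ rounds. Over all rounds, $\Phi$ decreases by a factor at most
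$$
\big[(\beta W)^{\tau+\eta}(C\kappa^2)^P\big]^{1/\eta}\le n^{\tau+C\eta}.
$$
Hence the final set $\Omega$ satisfies $|\Omega_0|\le n^{\tau+C\eta}|\Omega|$.

We bound $|\Omega|$ through its envelope, as in the sensitivity method of Langberg and Schulman (2010). Let $E_i=\max_\Omega|f_\theta(x_i)-v_i|\le L^2$. At least $nE_i^2/(L^2\kappa^{K+1})^2-1$ of the constraints $(i,m)$ are open. At most $nW^{H+2}$ constraints are open in total, so
$$
\|E\|^2\le(L^2\kappa^{K+1})^2(W^{H+2}+1)\le n^{C\eta}.
$$
Theorem 2.2 and (4.1) give $|\Omega|\le n^{C\eta}$. Since $\eta$ is arbitrary, the first claim follows.

For the second claim, also fix the set of steep units, at the cost of a factor $2^H$. The other units are never free. The tests then involve at most $k$ factors, and Lemma 3.2 applies with $k$ in place of $H$. ∎

## 5 Exact constants and model selection

### 5.1 A least favorable design

Suppose that $\tau\ge1$. Divide $\{1,\dots,n\}$ into $\tau$ blocks whose sizes differ by at most one. Let $e_i$ be the coordinate vectors of $\mathbb R^n$.

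**Lemma 5.1.** *For large $n$, there are a design and signs $s_1,\dots,s_\tau$ with the following property. For every $h\in[0,L]$ and every choice of one index $i_l$ from each block, some $\theta\in\Theta$ satisfies $\|F(\theta)-h\sum_ls_le_{i_l}\|\le1/n$.*

*Proof.* For a set $I$ of indices, let $Q_I(s)=\prod_{i\in I}(ns-i)$. At $s=i/n$, this is an integer that vanishes exactly when $i\in I$.

First take $x_i=(s,s^2,\dots,s^d)$ with $s=i/n$. Every polynomial in $s$ of degree at most $d$ is then an affine function of $x$. Choose $t_0$ with $\phi(t_0)\ne0$. If $|I|=\lfloor d/2\rfloor$, the single unit
$$
h\,\phi(t_0-nQ_I^2)/\phi(t_0)
$$
equals $h$ on $I$ and is exponentially small at the other design points. This settles the case of even $d$.

In case (S), the function $\psi(t)=\phi(t)-2^{-\nu}\phi(2t)$ decays exponentially in both directions. It is not identically zero, since otherwise iteration would give $\phi=\phi_0$ away from $0$, contrary to smoothness. Choose $t_1$ with $\psi(t_1)\ne0$. For $|I|=d$, the two units
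$$
h\,\psi(t_1+nQ_I)/\psi(t_1)
$$
isolate $I$. Pairs of units, and one single unit if $H$ is odd, isolate $\lfloor dH/2\rfloor$ indices.

It remains to treat ReLU with $d=2k+1$. Place the first $kH$ blocks at the points $(s,\dots,s^{2k},0)$ with $s=i/n$, and the other $\lfloor H/3\rfloor$ blocks at $(0,\dots,0,i/n)$. Write $x=(x',y)$. For $|I|=k$, let $\tilde Q_I(x')$ be the affine function that equals $Q_I^2$ on the curve. Then $1\le\tilde Q_I(0)\le n^{2k}$.

Take disjoint $k$-sets $I_1,I_2,I_3$ on the curve and an index $i$ on the last axis. Put $M=n^{d+1}$, $(b_1,b_2,b_3)=(1,2,1)$ and $y_j=i/n+(j-2)h/M$. Define
$$
\ell_j(x)=h-\frac{h+Mb_jy_j}{\tilde Q_{I_j}(0)}\,\tilde Q_{I_j}(x')+Mb_jy .
$$
The fraction is at least $h$. So at the design points on the curve, $(\ell_j)_+$ equals $h$ on $I_j$ and vanishes elsewhere. On the axis, $\ell_j=Mb_j(y-y_j)$, so $(\ell_1)_+-(\ell_2)_++(\ell_3)_+$ is a hat of height $h$ whose support contains only the design point $i$. Three units thus isolate $3k+1$ indices. Each leftover unit $h(1-\tilde Q_I)_+$ isolates $k$ more.

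All weights used are $O(n^{2d})$, so these networks belong to $\Theta$. ∎

### 5.2 Overfitting and minimax risk

We can now establish the two main results.

**Theorem 5.2** (Worst-case overfitting). *For every $\eta>0$,*
$$
\sup_{\text{designs}}\ \sup_{v\in\mathbb R^n}\ \mathbb P\big(T_n(H)>(2\tau+\eta)\log n\big)\to0 .
$$
*There are designs on which $T_n(H)/\log n\to2\tau$ in probability when $v=0$.*

*Proof.* We have $T_n=\max_{u\in F(\Theta)}[2\langle\varepsilon,u-v\rangle-\|u-v\|^2]$. By (2.1), points with $\|u-v\|>L^2$ contribute at most $-L^4/2$.

Let $\mathcal N$ be the net of Theorem 4.4 and let $b^2=(2\tau+\eta/2)L$. With probability tending to one, $\langle\varepsilon,u'-v\rangle\le b\|u'-v\|$ for all $u'\in\mathcal N$. Combining this with (2.1), every $u$ with $\|u-v\|\le L^2$ satisfies $\langle\varepsilon,u-v\rangle\le b\|u-v\|+2$. Hence $T_n\le b^2+4$.

The lower bound is trivial if $\tau=0$. Otherwise, take the design of Lemma 5.1 and $h^2=2(1-\eta)L$. With probability tending to one, each block $l$ contains an index with $s_l\varepsilon_i\ge h$. Fitting these indices gives $T_n\ge\tau h^2-o(1)$. ∎

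**Theorem 5.3** (Worst-case minimax risk).
$$
\mathcal R_n=\big(2\tau+o(1)\big)\frac{\log n}{n}.
$$

*Proof.* *Upper bound.* We use the identity of Guo, Shamai and Verdú (2005): the mutual information between $V$ and $\sqrt s\,V+\varepsilon$ equals $\frac12\int_0^s\operatorname{mmse}(t)\,dt$, where $\operatorname{mmse}$ denotes the Bayes risk under squared loss.

The Bayes risk is nonincreasing in $s$. So for any prior on a finite set $\mathcal N$, it is at most $2\sigma^2\log|\mathcal N|$ at noise variance $\sigma^2$. By the minimax theorem, some estimator has risk at most $2\sigma^2\log|\mathcal N|+1$ at every point of $\mathcal N$. By projection, we may take its values in the convex hull of $\mathcal N$.

Let $Z\sim N(0,I_n)$ be independent of $Y$. The vectors $Y'=Y+\sqrt L\,Z$ and $Y''=Y-Z/\sqrt L$ are independent, with noise variances $1+L$ and $1+1/L$. Let $\tilde v$ be the point closest to $Y'$ in the global $1/n$-net of $F(\Theta)$. A union bound gives
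$$
\mathbb P(\|\tilde v-v\|>L^2)\le n^Ce^{-cL^3}.
$$

Let $\mathcal N$ be the net of Theorem 4.4 centered at $\tilde v$, and apply the estimator above to $Y''$. The event $\|\tilde v-v\|>L^2$ contributes $o(1)$ to the risk, because the loss is at most $n^C$. Outside this event, $v$ is within $L^{-4}$ of a point of $\mathcal N$. Moving $v$ to that point changes the law of $Y''$ by at most $L^{-4}$ in total variation. The loss is at most $4L^4$, so the risk changes by $O(1)$. Therefore
$$
\mathbb E\|\hat v-v\|^2\le2(1+1/L)(\tau+o(1))L+O(1).
$$
Averaging over $Z$ removes the randomization without increasing the risk.

*Lower bound.* Assume $\tau\ge1$ and take the design of Lemma 5.1. We use the spike argument for sparse normal means (Donoho, Johnstone, Hoch and Stern, 1992). Let $h^2=2(1-\eta)L$ and $V=h\sum_ls_le_{i_l}$, where the $i_l$ are independent and uniform on their blocks.

Within block $l$, the posterior probability of an index $i$ is increasing in $s_lY_i$. The true index has $s_lY_{i_l}=h+O_P(1)$, while the number of other indices with $s_lY_i>h+\log L$ tends to infinity in probability. The posterior probability of the true index thus tends to zero. Hence the Bayes risk is at least $(1-o(1))\tau h^2$.

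Finally, replace $V$ by its approximation in $F(\Theta)$. Estimators may be projected onto a ball of radius $CL$, so this changes the Bayes risk by $O(L^2/n)$. Letting $\eta\to0$ completes the argument. ∎

### 5.3 Consistency of BIC

Let $\phi=\tanh$. Following Sussmann (1992), a network is *irreducible* if every unit has a nonzero output weight and a nonconstant argument, and $w_j\ne\pm w_l$ for $j\ne l$. Every tanh network can be written in this form. The next lemma is proved in the Appendix.

**Lemma 5.4.** *An irreducible tanh network of width $H_0$ is not the pointwise limit, on a set of positive Lebesgue measure, of tanh networks of width less than $H_0$.*

Suppose now that the $x_i$ are drawn independently from a law $\mu$ on $[-1,1]^d$, independently of the noise. Let $v_i=f^*(x_i)$ for a fixed irreducible network $f^*$ of width $H_0$. Fix $H_{\max}\ge H_0+2$, and let $\hat H$ minimize
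$$
\min_{\theta}\|Y-F(\theta)\|^2+\lambda H\log n
$$
over widths $0\le H\le H_{\max}$. BIC corresponds to $\lambda=d+2$.

**Theorem 5.5** (Minimal penalty). *If $\mu$ has a nonzero absolutely continuous part and $\lambda>d$, then $\mathbb P(\hat H=H_0)\to1$. If $\mu$ has a bounded density and $\lambda<d$, then $\mathbb P(\hat H=H_0)\to0$.*

*Proof.* We first show that, almost surely for large $n$, every $\theta\in\Theta$ with $\|F(\theta)-v\|\le L^2$ has at least $H_0$ units that are not steep.

Suppose that networks $f_n$ contradict this along a subsequence. At most $L^6$ design points satisfy $|f_n-f^*|>1/L$. By the uniform law of large numbers for VC classes, $f_n\to f^*$ in $\mu$-measure. Along a further subsequence, $f_n\to f^*$ on a set $E$ of positive Lebesgue measure, the set of steep units is fixed, and each steep $w_j/\|w_j\|_1$ converges.

Choose a closed ball that meets $E$ in positive measure and avoids the zero sets of these limiting affine functions. On this ball, each steep unit is within $Cn^Ae^{-cL^3}$ of a constant. Replacing the steep units by those constants contradicts Lemma 5.4.

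For $H<H_0$, (2.1) now gives $T_n(H)\le-L^4/2$ with probability tending to one. For $H=H_0+k$, the second claim of Theorem 4.4 and the proof of Theorem 5.2 give
$$
0\le T_n(H_0+k)\le\big(2\lfloor dk/2\rfloor+o_P(1)\big)L .
$$
Since $\hat H$ maximizes $T_n(H)-\lambda HL$, it is consistent when $\lambda>d$.

For the converse, let $h^2=2(1-\eta)L$ and choose $d$ indices with $\varepsilon_i\ge h$. Let $\ell$ be the signed distance to a hyperplane through these design points. Because the density is bounded, with probability tending to one all other design points have $|\ell(x_i)|>n^{-3/2}$. With $\psi$ and $t_1$ as in Lemma 5.1, add the two units $h\psi(t_1+n^2\ell)/\psi(t_1)$ to $f^*$. This gives $T_n(H_0+2)\ge dh^2-o(1)$, whereas $T_n(H_0)=o_P(L)$. If $\lambda<d$ and $\eta$ is small, width $H_0+2$ is preferred to $H_0$. ∎

## Discussions and future work

We have found the exact worst-case constant in the overfitting and the minimax risk of one-hidden-layer networks. A hyperplane has $d$ degrees of freedom, and isolating one freely chosen observation uses at least two of them. This is why the penalty of BIC is large enough for tanh networks even though the counting bound exceeds it.

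Several questions remain. The weights here may grow like any power of $n$, but Section 4.1 does not cover unrestricted weights. The dimension and width are fixed, and the noise is Gaussian with known variance. Finally, the risk is measured at the design points, and the corresponding constant for prediction at a new input is not addressed.

## A Proofs

### A.1 Lemma 5.4

The last step is the classical pole argument for tanh networks, as in Fukumizu (1996). Bioli, Gonnella, Marcati and Pichi (2026) prove a related boundedness theorem at irreducible networks, also by restricting to lines.

*Restriction to a line.* Suppose that narrower networks $f_k$ converge to $f^*$ on $E$. Pass to a subsequence along which the slope vector of each unit either stays bounded or tends to infinity. In the second case, we may assume that both its direction and $w_j/\|w_j\|$ converge.

Almost every $(x_0,u)\in E\times\mathbb R^d$ has the following properties:

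- $0$ is a density point of $\{t:x_0+tu\in E\}$;
- $u$ is orthogonal to none of the limiting slope directions;
- $x_0$ is a zero of none of the limiting affine functions;
- the restriction of $f^*$ to the line $x_0+tu$ is irreducible.

On this line, $g_k=f_k-f^*$ is a constant plus $m$ terms $a\tanh(\alpha t+\beta)$, where we take $\beta\ge0$. Each $|\alpha|$ either stays bounded or tends to infinity. By shrinking $u$, we arrange that $4|\alpha|\le1+\beta$ for all large $k$. With $N=2^m$, Egorov's theorem also lets us arrange that $g_k\to0$ uniformly on $[-1,1]$ outside a set of measure less than $1/(4N^2)$.

*Convergence on a complex disc.* Let $Q_k(z)=\prod(1+e^{-2(\alpha z+\beta)})$. On $|z|\le1$, each factor has modulus between $1/2$ and $3$. For the lower bound, the exponential has positive real part when $\beta\le1$, and modulus at most $1/e$ when $\beta>1$.

The function $P_k=g_kQ_k$ is a combination of at most $N$ real exponentials $e^{\lambda z}$. For $s>0$, the sequence $P_k(t+ls)$, $l\in\mathbb Z$, satisfies the recurrence with characteristic polynomial $\prod_\lambda(X-e^{\lambda s})$. Shifting the term with the largest coefficient to $l=0$ gives
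$$
|P_k(t)|\le N\max_{1\le|l|\le N}|P_k(t+ls)| .
$$
For $|t|\le1/2$, some $s\le1/(2N)$ places all these points outside the exceptional set. Hence $P_k\to0$ uniformly on $[-1/2,1/2]$.

Borwein and Erdélyi (1996) prove that a combination $P$ of $N$ real exponentials satisfies $|P'(y)|\le(2N/s)\max_{[y-s,y+s]}|P|$. Iterating gives $|P_k^{(l)}(0)|\le(4Nl)^l\max_{[-1/2,1/2]}|P_k|$. Thus $P_k$, and hence $g_k$, tends to zero uniformly on the disc $|z|\le r_0=1/(8eN)$.

*Removal of diverging slopes.* Let $h_k$ be $g_k$ with each term for which $|\alpha|\to\infty$ replaced by the constant $a$. For such a term, $\operatorname{Re}(\alpha z+\beta)>0$ on the unit disc. Expanding in powers of $e^{-2(\alpha z+\beta)}$ shows that its average over the shifts $z+i\pi s/\alpha$, $s\in[0,1]$, equals $a$.

Let $\mathcal A_k$ be the composition of these averages. All shifts tend to zero, so $\mathcal A_kh_k=\mathcal A_kg_k\to0$ uniformly on $|z|\le r_0/2$.

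Write $h_k=\tilde P_k/\tilde Q_k$ as above. The exponents of $\tilde P_k$ are bounded, so it solves a monic linear differential equation of bounded order with bounded constant coefficients. Its maximum on any fixed disc is therefore at most a constant times its maximum on $|z|\le r_0/2$. Cauchy's estimate gives
$$
\max_{|z|\le r_0/2}|\mathcal A_kh_k-h_k|=o(1)\max_{|z|\le r_0/2}|h_k| .
$$
It follows that $h_k\to0$ on this disc, and that $\tilde P_k\to0$ locally uniformly on $\mathbb C$.

*Residues.* Pass to a subsequence along which every $(\alpha,\beta)$ in $h_k$ converges in $\mathbb R\times[0,\infty]$. Then $\tilde Q_k$ converges to a nonzero entire function, and $h_k\to0$ locally uniformly away from its zeros. The poles of terms with $\alpha\to0$ or $\beta\to\infty$ escape to infinity. Flip signs so that the other terms have $\alpha>0$, and group them by their limits.

A term has residue $a/\alpha$ at each of its poles. Let $\rho_k(\alpha,\beta)$ be the sum of these residues over the group with limit $(\alpha,\beta)$. The point $(-\beta+i\pi/2)/\alpha$ is a limiting pole only of this group and of groups with larger $\alpha$. Integrating around it and using downward induction on $\alpha$ shows that $\rho_k(\alpha,\beta)\to0$ for every group.

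The $H_0$ units of $f^*$ lie in distinct groups, and $f_k$ has fewer than $H_0$ units. Some group therefore consists of a single unit of $f^*$. Its residue is a nonzero constant, which is a contradiction. ∎
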